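# PROJECTED DESCENT METHODS WITHOUT SECOND ORDER SUFFICIENCY FOR ANALYTIC CONTROL PROBLEMS WITH SIMPLE BOUNDS AND A LEGENDRE CONDITION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Schwartz and Polak introduced a family of projected descent methods for bound constrained problems in $\mathbb R^n$. They proved that the iterates converge to any accumulation point satisfying second order sufficiency and strict complementarity, and that they identify its active bounds in finitely many iterations. We extend the family and this theorem to $L^2$ spaces, with a Łojasiewicz inequality in place of both hypotheses.

Our main result is that this inequality holds at every stationary point of a class of box constrained optimal control problems for ordinary differential equations. We assume that the data are analytic (piecewise in time), that bounded sets of controls produce bounded states, and that the Hamiltonian is strongly convex in the control. The box may be unbounded if the system is control-affine with a diagonal quadratic control cost. For these problems every bounded run converges strongly, with finite length and at least a power rate, and almost every nondegenerate bound is identified in finitely many iterations. The objective need not be convex, and the limit need not be isolated, second order sufficient or strictly complementary. We also obtain a mesh-independent iteration bound, valid down to the discretization error.

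**Key words:** projected descent, simple bounds, optimal control, Łojasiewicz inequality, active set identification.

## 1. INTRODUCTION.

We study the problem

$$\mathbf P\qquad \min_{x\in L^2(\Omega,\mu)} f(x)\quad\text{subject to } b_l^i\le x^i\le b_u^i\ \text{ for almost all } i\in\Omega ,$$

where $(\Omega,\mu)$ is a $\sigma$-finite measure space, $x^i$ is the value of $x$ at $i$, and the measurable bounds $b_l<b_u$ may be infinite. Counting measure on $\{1,\dots,n\}$ gives the usual bound constrained problem in $\mathbb R^n$. Lebesgue measure gives optimal control problems with bounds on the controls.

Gradient projection goes back to Goldstein [Gol.64] and Levitin and Polyak [LeP.66]. Bertsekas [Ber.82] combined the projection with Newton directions on the variables estimated to be free; see also [GaB.84]. Schwartz and Polak [ScP.95] admitted any gradient related direction on those variables, including safeguarded conjugate gradient and quasi-Newton directions. Their Theorem 2.7 states that accumulation points are stationary. Their Theorem 2.9 gives convergence and finite identification at an accumulation point that satisfies second order sufficiency with strict complementarity.

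In $\mathbb R^n$, both hypotheses have been relaxed for related methods. Burke and Moré [BuM.94] characterize the identification of constraints with positive multipliers. Hager and Zhang [HaZ.06] treat degenerate solutions under strong second order sufficiency. Recent work on projected searches and their complexity includes [FGWZ.21, WuX.24]. For analytic objectives, the Łojasiewicz inequality yields convergence with no second order condition at all [AMA.05, BDL.07, ABS.13].

The application in [ScP.95] is optimal control, and there less is known. The finite dimensional results apply to each discretization, but their constants and exponents may depend on the mesh. In function space, the local theories of gradient projection [TiD.94, Dun.96] and of the projected Newton method [KeS.95] rest on second order and complementarity conditions. The local theory of semismooth Newton methods [HIK.02, HiU.04] requires invertible generalized derivatives. Simon's infinite dimensional Łojasiewicz inequality [Sim.83] has been applied to control problems without bounds by Scagliotti [Sca.23]. Its proof uses the analytic implicit function theorem, which is not available once the optimality system contains a pointwise projection. Colombo, Spolaor and Velichkov [CSV.20] prove constrained Łojasiewicz inequalities for the quadratic energies of obstacle problems. We know of no such inequality for nonlinear control problems with bounds that is free of hypotheses on the stationary point.

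In this paper we prove one, for analytic problems satisfying a Legendre condition (Assumption 3.1 and Theorem 3.6). It follows that every bounded run of every member of the Schwartz–Polak family converges on these problems, and identifies almost every nondegenerate bound in finitely many iterations (Theorem 3.7). The Legendre condition concerns only the pointwise dependence of the Hamiltonian on the control. It is automatic for the example solved in [ScP.95], and it imposes no sign condition on the second variation of $f$.

The proof compares a nearly stationary control with the exact extremal that has the same initial costate. This reduces the inequality to one for a Lipschitz function of finitely many variables. That function is subanalytic, because the number of switchings of the extremals is locally bounded. Switching bounds for piecewise analytic vector fields are due to Sussmann [Sus.82], and we give a direct proof of the version we need. Parametrizing extremals by their initial costate to obtain subanalyticity is familiar from sub-Riemannian geometry [Agr.98].

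Section 2 states the algorithm model in $L^2$ and proves convergence and identification under a Łojasiewicz inequality. These results contain the two theorems of [ScP.95]. The summation argument used there is the standard one of [AMA.05, ABS.13]; the points that require attention are the step-size bound and pointwise identification. Section 3 proves the inequality for control problems and gives consequences and examples. Section 4 contains concluding remarks.

## 2. ALGORITHM MODEL FOR SIMPLE BOUNDS IN $L^2$.

Let $\mathcal F$ be the feasible set of **P**, assumed nonempty, and let $[z]_\#$ be the pointwise projection of $z$ onto the bounds. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$. A subscript $I\subset\Omega$ restricts the integration to $I$. Pointwise statements are understood almost everywhere, and accumulation points refer to the norm topology.

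Let $g(x)\in L^2$ denote the gradient of $f$, in the sense of (2.2a) below. The distance to the bound toward which $-g^i(x)$ points is

$$s^i(x)\triangleq\begin{cases}x^i-b_l^i&\text{if } g^i(x)>0,\\ b_u^i-x^i&\text{if } g^i(x)<0,\\ \infty&\text{if } g^i(x)=0.\end{cases}\tag{2.1}$$

**Assumption 2.1.** For each bounded $S\subset\mathcal F$ there is an $L<\infty$ such that, for all $x,y\in S$,

$$\|g(y)-g(x)\|\le L\|y-x\|,\qquad |f(y)-f(x)-\langle g(x),y-x\rangle|\le \tfrac L2\|y-x\|^2,\tag{2.2a}$$

$$|g^i(x)|\le L(1+s^i(x)).\tag{2.2b}$$

□

In $\mathbb R^n$ this is just Lipschitz continuity of $\nabla f$ on bounded sets, since (2.2b) is then automatic.

A point $x\in\mathcal F$ is *stationary* if $\langle g(x),y-x\rangle\ge0$ for all $y\in\mathcal F$. We use two measures of stationarity:

$$w(x)\triangleq\|x-[x-g(x)]_\#\|=\big\|\min\{s,|g|\}\big\|,\tag{2.3a}$$

$$\chi(x)\triangleq\langle g(x),x-[x-g(x)]_\#\rangle^{1/2}=\Big(\int|g|\min\{s,|g|\}\,d\mu\Big)^{1/2}.\tag{2.3b}$$

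Both are continuous, both vanish exactly at stationary points, and $w\le\chi\le\|g\|$. For $x,y\in\mathcal F$ and $K\ge1$,

$$\langle g(x),x-y\rangle\le K\chi(x)^2+\|x-y\|^2/K .\tag{2.4}$$

Indeed, $g^i(x^i-y^i)\le|g^i|\min\{s^i,|x^i-y^i|\}$. This is at most $K|g^i|\min\{s^i,|g^i|\}$ if $|x^i-y^i|\le K|g^i|$, and at most $|x^i-y^i|^2/K$ otherwise.

**Almost active bounds.** For a parameter $\varepsilon\in(0,\infty)$, let

$$A(x)\triangleq\big\{i\ \big|\ s^i(x)\le\min\{\varepsilon,\max\{w(x),|g^i(x)|\}\}\big\},\qquad I(x)\triangleq\Omega\setminus A(x).\tag{2.5}$$

For counting measure, $s^i\le|g^i|$ implies $s^i\le w$ by (2.3a). Hence in $\mathbb R^n$ we have $A(x)=\{i\mid s^i\le\min\{\varepsilon,w(x)\}\}$, which is the set used in [Ber.82, ScP.95]. For a general measure the norm does not control pointwise values, so the test $s^i\le|g^i|$ has to be included explicitly. That test also occurs in the primal-dual active set method [HIK.02].

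**Algorithm Model PD** (after [ScP.95]):

*Data:* $\alpha,\beta,\sigma_1\in(0,1)$, $\sigma_2\in(1,\infty)$, $\varepsilon,\Lambda\in(0,\infty)$, $x_0\in\mathcal F$.

*Step 0:* Put $k=0$.

*Step 1:* Stop if $w(x_k)=0$. Otherwise let $g_k=g(x_k)$, $A_k=A(x_k)$, $I_k=I(x_k)$.

*Step 2:* Choose any $d_k\in L^2$ such that

$$d_k^i=-m_k^ig_k^i\ \text{ with }\ \sigma_1\le m_k^i\le\sigma_2,\qquad i\in A_k,\tag{2.6a}$$

$$\langle d_k,g_k\rangle_{I_k}\le-\sigma_1\|g_k\|_{I_k}^2,\qquad \|d_k\|_{I_k}\le\sigma_2\|g_k\|_{I_k}.\tag{2.6b}$$

*Step 3:* With $x_k(\lambda)\triangleq[x_k+\lambda d_k]_\#$, let $\lambda_k$ be the largest $\lambda\in\{\Lambda,\beta\Lambda,\beta^2\Lambda,\dots\}$ for which

$$f(x_k(\lambda))-f(x_k)\le\alpha\big\{\lambda\langle g_k,d_k\rangle_{I_k}-\langle g_k,x_k-x_k(\lambda)\rangle_{A_k}\big\}.\tag{2.7}$$

*Step 4:* Put $x_{k+1}=x_k(\lambda_k)$, increase $k$ by one, and return to Step 1. □

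A sequence generated in this way will be called a *run*. We write $w_k=w(x_k)$ and $\chi_k=\chi(x_k)$. A finite run ends at a stationary point.

In $L^2$, an arbitrarily short step may carry some variables of $I_k$ past their bounds. The next proof shows that the resulting loss is of second order.

**Proposition 2.2.** Suppose that Assumption 2.1 holds, and let $S\subset\mathcal F$ be bounded. There are $\bar\lambda\in(0,1]$ and $a,c>0$ such that, whenever $x_k\in S$ is not stationary,

$$\lambda_k\ge\bar\lambda,\qquad f(x_k)-f(x_{k+1})\ge a\chi_k^2,\qquad\|x_{k+1}-x_k\|\le c\,w_k.\tag{2.8}$$

*Proof.* We drop the subscript $k$. Since $\|d\|\le\sigma_2\|g\|$, all trial points lie within distance $\Lambda\sigma_2\sup_S\|g\|$ of $S$. Let $L$ be the constant of Assumption 2.1 for this enlarged set.

For $i\in I$, either $s^i>|g^i|$ or $s^i>\varepsilon$. With $\kappa\triangleq\max\{1,L(1+1/\varepsilon)\}$, (2.2b) therefore gives

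$$|g^i|\le\kappa\min\{s^i,|g^i|\},\qquad i\in I.\tag{2.9}$$

Let $z=x(\lambda)-x$ and $D=-\langle g,z\rangle_A$. On $A$, the displacement $z^i$ is directed along $-g^i$, and $|z^i|=\min\{s^i,\lambda m^i|g^i|\}$. Hence $D=\int_A|g||z|\,d\mu$ and $\|z\|_A^2\le\lambda\sigma_2D$.

On $I$, the displacement $z^i$ is directed along $d^i$, and $|z^i|\le\lambda|d^i|$. If $g^id^i\ge0$, then $g^iz^i\le\lambda g^id^i$. If $g^id^i<0$, then $|z^i|=\min\{s^i,\lambda|d^i|\}$. The inequality $(t-s)_+\le t^2/(4s)$ and (2.9) then give

$$g^iz^i=\lambda g^id^i+|g^i|(\lambda|d^i|-s^i)_+\le\lambda g^id^i+\tfrac\kappa4\lambda^2(d^i)^2 .$$

Consequently, by (2.2a),

$$f(x(\lambda))-f(x)\le\lambda\langle g,d\rangle_I+\tfrac{\kappa+2L}{4}\lambda^2\|d\|_I^2-\big(1-\tfrac{L\sigma_2\lambda}{2}\big)D .$$

By (2.6b), $\|d\|_I^2\le-(\sigma_2^2/\sigma_1)\langle g,d\rangle_I$. Thus (2.7) holds for every trial step with

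$$\lambda\le\lambda_*\triangleq\frac{4(1-\alpha)\sigma_1}{(\kappa+2L)\sigma_2^2},$$

and we may take $\bar\lambda=\min\{1,\Lambda,\beta\lambda_*\}$. By (2.7), the decrease in $f$ is at least

$$\alpha\Big(\bar\lambda\sigma_1\|g\|_I^2+\int_A|g|\min\{s,\bar\lambda\sigma_1|g|\}\,d\mu\Big)\ge\alpha\bar\lambda\sigma_1\chi^2 .$$

Finally, the formula for $|z^i|$ on $A$, together with (2.6b) and (2.9) on $I$, gives $\|z\|\le\kappa\max\{1,\Lambda\sigma_2\}\,w$. □

The constants in (2.8) depend only on $L$ and the parameters of the algorithm.

**Theorem 2.3.** Under Assumption 2.1, every accumulation point of a run is stationary. If the run stays in a bounded set $S$, then $\sum_k\chi_k^2\le(f(x_0)-\inf_Sf)/a<\infty$.

*Proof.* The values $f(x_k)$ decrease. If a subsequence tends to $\hat x$, they converge to $f(\hat x)$, so $f(x_k)-f(x_{k+1})\to0$. Applying (2.8) along the subsequence gives $\chi(\hat x)=0$. The second assertion follows by summing (2.8), since (2.2a) makes $f$ bounded on $S$. □

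We turn to convergence of the whole run and to identification.

**Definition 2.4.** Problem **P** has the *Łojasiewicz property* at a stationary point $\hat x$, with exponent $\theta\in[\frac12,1)$, if there are $C,r>0$ such that

$$|f(x)-f(\hat x)|^\theta\le C\chi(x)\qquad\text{for all }x\in\mathcal F\text{ with }\|x-\hat x\|\le r.\tag{2.10}$$

□

The *margin* of an index $i$ at a stationary point $\hat x$ is

$$\hat\delta^i\triangleq\min\big\{\varepsilon,\ |g^i(\hat x)|+\min\{\hat x^i-b_l^i,\ b_u^i-\hat x^i\}\big\}.$$

We call $i$ *nondegenerate* if $\hat\delta^i>0$. Strict complementarity says that every index is nondegenerate. We say that $i$ is *identified at iteration $k$* in either of two cases:

- $\hat x^i$ is at a bound, $x_k^i=\hat x^i$, and $i\in A_k$;
- $\hat x^i$ and $x_k^i$ are strictly between the bounds, and $i\in I_k$.

Let $M_k$ be the set of nondegenerate indices that fail to be identified at some iteration $j>k$.

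**Theorem 2.5.** Suppose that Assumption 2.1 holds, and that an infinite run has an accumulation point $\hat x$ at which (2.10) holds. Put $\rho_k\triangleq\sum_{j\ge k}\chi_j$.

*(a)* The run converges to $\hat x$ in norm and almost everywhere, and $\sum_{j\ge k}\|x_{j+1}-x_j\|=O(\rho_k)$. If $\theta=\frac12$, then $\rho_k$ decays geometrically. Otherwise $\rho_k=O(k^{-(1-\theta)/(2\theta-1)})$.

*(b)* There is a constant $C'$ such that

$$\mu\big(M_k\cap\{\hat\delta\ge\delta\}\big)\le(C'\rho_k/\delta)^2\qquad\text{whenever } C'\rho_k\le\delta\le\varepsilon.\tag{2.11}$$

Hence for almost every nondegenerate $i$ there is an $N(i)<\infty$ such that $i$ is identified at all iterations $k\ge N(i)$.

*Proof.* *(a)* The numbers $\Delta_k=f(x_k)-f(\hat x)$ decrease strictly to zero. If $\|x_k-\hat x\|\le r$, then concavity of $t^{1-\theta}$, (2.8) and (2.10) give

$$\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta}\ge(1-\theta)\Delta_k^{-\theta}a\chi_k^2\ge\chi_k/C_1,\qquad C_1\triangleq\frac{C}{(1-\theta)a}.\tag{2.12}$$

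Choose $k_0$ with $\|x_{k_0}-\hat x\|+cC_1\Delta_{k_0}^{1-\theta}<r$. Since $\|x_{k+1}-x_k\|\le c\chi_k$, induction with (2.12) shows that all later iterates lie within $r$ of $\hat x$. It follows that $\rho_k\le C_1\Delta_k^{1-\theta}$ for $k\ge k_0$. The run therefore has finite length, and its limit is $\hat x$.

For $k\ge k_0$ we also have $\Delta_k-\Delta_{k+1}\ge aC^{-2}\Delta_k^{2\theta}$. If $\theta=\frac12$, this is geometric decay. If $\theta>\frac12$, convexity of $t^{1-2\theta}$ gives

$$\Delta_{k+1}^{1-2\theta}-\Delta_k^{1-2\theta}\ge(2\theta-1)aC^{-2},$$

so $\Delta_k=O(k^{-1/(2\theta-1)})$. The rates for $\rho_k$ follow.

From now on, take the constants in (2.2) and (2.8) for a bounded set containing the whole run. Define

$$E_k^i\triangleq\sum_{j\ge k}\big(|x_{j+1}^i-x_j^i|+|g_{j+1}^i-g_j^i|\big).$$

Then $\|E_k\|\le(1+L)c\rho_k$. In particular, the series converges almost everywhere. Thus $x_j\to\hat x$ and $g_j\to g(\hat x)$ almost everywhere, and

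$$|x_j^i-\hat x^i|+|g_j^i-g^i(\hat x)|\le E_k^i,\qquad j\ge k.\tag{2.13}$$

*(b)* Put $\eta=\bar\lambda\sigma_1/3$ and $C'=\max\{1,(1+L)c\}/\eta$. Let $C'\rho_k\le\delta\le\varepsilon$. Consider an index with $\hat\delta^i\ge\delta$ and $E_k^i\le\eta\delta$, and let $j\ge k$.

If $\hat x^i=b_l^i$, stationarity gives $g^i(\hat x)\ge\delta$. By (2.13), $g_j^i\ge2\delta/3$ and $s^i(x_j)\le\eta\delta\le\min\{\varepsilon,g_j^i\}$. Hence $i\in A_j$. Moreover $\lambda_jm_j^ig_j^i\ge2\eta\delta$, so $x_{j+1}^i=b_l^i$. An upper bound is treated in the same way.

If $\hat x^i$ is strictly between the bounds, then $g^i(\hat x)=0$. By (2.13), $x_j^i$ is at least $2\delta/3$ from both bounds, and $|g_j^i|\le\eta\delta$. Since also $w_j\le\rho_k\le\eta\delta$, we have $i\in I_j$.

In either case $i\notin M_k$. Chebyshev's inequality for the set $\{E_k>\eta\delta\}$ now gives (2.11). The sets $M_k$ decrease, and letting $k\to\infty$ and then $\delta\to0$ shows that their intersection is null. □

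**Proposition 2.6.** In $\mathbb R^n$, let $f$ be twice continuously differentiable and let $\hat x$ be stationary. Suppose that $z^T\nabla^2f(\hat x)z>0$ for every nonzero feasible direction $z$ with $\langle g(\hat x),z\rangle=0$. Then (2.10) holds with $\theta=\frac12$.

*Proof.* We claim that $\langle g(x),x-\hat x\rangle\ge\gamma\|x-\hat x\|^2$ for some $\gamma\in(0,1)$ and all feasible $x$ near $\hat x$. Otherwise there are feasible points $\hat x+t_jz_j$, with $t_j\downarrow0$ and unit vectors $z_j\to z$, such that

$$\langle g(\hat x),z_j\rangle/t_j+z_j^T\nabla^2f(\hat x)z_j\le o(1).$$

The first term is nonnegative. Hence $\langle g(\hat x),z\rangle=0$ and $z^T\nabla^2f(\hat x)z\le0$, a contradiction.

Now (2.4) with $K=2/\gamma$ gives $\|x-\hat x\|\le(2/\gamma)\chi(x)$. By (2.2a) and (2.4), $|f(x)-f(\hat x)|=O(\chi(x)^2)$. □

For counting measure on a finite set, Theorem 2.5(b) says that $M_k$ is eventually empty. Theorem 2.5 and Proposition 2.6 therefore contain [ScP.95, Theorem 2.9].

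## 3. OPTIMAL CONTROL PROBLEMS WITH SIMPLE BOUNDS.

Let $U\subset\mathbb R^q$ be a closed box with nonempty interior, possibly unbounded. We consider

$$\mathbf{OCP}\qquad\min_{u\in L^2([0,T];\mathbb R^q)}\ f(u)\triangleq\varphi(y(T))+\int_0^T\ell(t,y(t),u(t))\,dt$$

subject to

$$\dot y=h(t,y,u),\qquad y(0)=y_0\in\mathbb R^n,\qquad u(t)\in U .$$

This is problem **P** with $\Omega=[0,T]\times\{1,\dots,q\}$. In this section $|\cdot|$ is the Euclidean norm, and $C$ denotes a constant that may change from line to line. For $z=(y,p)$, put

$$H(t,z,v)\triangleq\ell(t,y,v)+p^Th(t,y,v),\qquad G\triangleq(H_p,-H_y).$$

The state and costate $z_u=(y_u,p_u)$ of a control $u$ solve $\dot z=G(t,z,u)$ with $y(0)=y_0$ and $p(T)=\nabla\varphi(y(T))$. By the usual adjoint formula, the derivative of $f$ along segments in $\mathcal F$ is represented by $g(u)(t)=H_v(t,z_u(t),u(t))$.

**Assumption 3.1.**

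*(a)* The function $\varphi$ is real analytic on $\mathbb R^n$. The interval $[0,T]$ is divided into finitely many closed *time pieces* $J$. In the interior of each, $h$ and $\ell$ agree with functions analytic on a neighborhood of $J\times\mathbb R^n\times U$.

*(b)* Either $U$ is bounded, or both $h$ and $\ell-\sum_j\nu_j(v^j)^2$ are affine in $v$, for some constants $\nu_j>0$.

*(c)* For each bounded $S\subset\mathcal F$, the states $y_u$, $u\in S$, exist on $[0,T]$ and are uniformly bounded.

*(d)* (Legendre condition.) For each bounded $S\subset\mathcal F$ there is a $\nu>0$ such that $H_{vv}(t,z_u(t),v)\succeq\nu I$ for all $u\in S$, all $v\in U$ and almost all $t$. □

Condition (d) is automatic under the second alternative in (b). Under either alternative, for $z,z'$ in a bounded set and $v,v'\in U$,

$$|G(t,z,v)-G(t,z',v')|\le C\big(|v-v'|+(1+|v'|)|z-z'|\big),\tag{3.1a}$$

$$|H_v(t,z,v)-H_v(t,z',v')|\le C\big(|v-v'|+|z-z'|\big).\tag{3.1b}$$

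Wherever $H(t,z,\cdot)$ is $\nu$-strongly convex on $U$, let $\pi(t,z)$ be its minimizer. With $e(t,z,v)\triangleq v-[v-H_v(t,z,v)]_\#$, we have the standard error bound [Pan.87]

$$|v-\pi(t,z)|\le C|e(t,z,v)|,\qquad v\in U.\tag{3.2}$$

To verify it, add the variational inequalities defining the projection $v-e$ and the minimizer $\pi$. This gives $(H_v(v)-H_v(\pi)-e)^T(v-\pi-e)\le0$, and hence $\nu|v-\pi|^2\le C|e||v-\pi|$.

The function $e$ is Lipschitz in $z$, so taking $v=\pi(t,z')$ in (3.2) shows that $\pi$ is Lipschitz in $z$. The same argument applies to $t$ on each time piece. Note also that $\|e(\cdot,z_u,u)\|=w(u)$.

**Proposition 3.2.** Under Assumption 3.1, Assumption 2.1 holds, and $\|z_u-z_{u'}\|_\infty\le C\|u-u'\|$ on bounded subsets of $\mathcal F$. Every bounded sequence $u_k\in\mathcal F$ with $w(u_k)\to0$ has a convergent subsequence.

*Proof.* The adjoint equation is affine in $p$, with coefficients bounded by $C(1+|u(t)|)$. Hence the costates are uniformly bounded on bounded sets of controls. Gronwall's inequality and (3.1a), applied forward to $y$ and then backward to $p$, give the estimate for $z_u$. By (3.1b), $g$ is Lipschitz on bounded sets, and integration along segments gives (2.2a).

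If $U$ is bounded, then $g(u)$ is uniformly bounded, which gives (2.2b). In the other case, the $j$-th component of $g(u)$ is $2\nu_ju^j$ plus a uniformly bounded function. Its absolute value is therefore at most $2\nu_js+C$, with $s$ as in (2.1), and (2.2b) holds again.

Finally, the functions $\dot z_{u_k}$ are bounded in $L^2$, so a subsequence of $z_{u_k}$ converges uniformly. Apply (3.2) at $z=z_{u_k}(t)$ to both $u_k(t)$ and $u_j(t)$. This yields

$$\|u_k-u_j\|\le C\big(w(u_k)+w(u_j)+\|z_{u_k}-z_{u_j}\|_\infty\big),$$

so the corresponding subsequence of controls is Cauchy. □

**A bound on the number of switchings.** A continuous vector function $v$ on a compact interval will be called *$(N,\delta)$-directed* if the interval can be cut into at most $N$ pieces with the following property. In the interior of each piece, either $v\equiv0$, or $v$ has no zero and $v/|v|$ stays within $\delta$ of a fixed unit vector.

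**Lemma 3.3.** Let $0<\delta\le\frac14$.

*(a)* If $v$ is $(N,\delta)$-directed and $B$ is a continuous matrix function with $\|B(t)-I\|\le\delta$, then $Bv$ is $(N,3\delta)$-directed.

*(b)* If $v$ is continuously differentiable and $\dot v$ is $(N,\delta)$-directed, then $v$ is $(N\lceil4/\delta\rceil,5\delta)$-directed.

*Proof.* For nonzero vectors, $\big|a/|a|-b/|b|\big|\le2|a-b|/|b|$. This proves (a).

For (b), consider one piece for $\dot v$. If $\dot v\equiv0$, then $v$ is constant. Otherwise let $\mathbf n$ be the associated unit vector, and write $v=\sigma\mathbf n+v^\perp$ with $v^\perp$ orthogonal to $\mathbf n$. Then $\dot\sigma\ge(1-\delta)|\dot v|$, so $\sigma$ is strictly increasing and $|\dot v^\perp|\le2\delta\dot\sigma$.

Let $t_*$ minimize $|\sigma|$ on the closed piece. Then $|\sigma(t)-\sigma(t_*)|\le|\sigma(t)|$. Hence $\tilde v(t)\triangleq\sigma(t)\mathbf n+v^\perp(t_*)$ satisfies

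$$|v-\tilde v|\le2\delta|\sigma|\le2\delta|\tilde v| .$$

Thus $v$ and $\tilde v$ have the same zeros, and elsewhere their directions differ by at most $4\delta$. If $v^\perp(t_*)=0$, the direction of $\tilde v$ is constant on each side of $t_*$. Otherwise $\tilde v$ has no zero, and its direction moves monotonically along a half circle. In that case it varies by at most $\delta$ on each of $\lceil4/\delta\rceil$ suitable subintervals. □

The next lemma is a switching bound of the kind introduced in [Sus.82]. The proof uses a block form of Pólya's factorization of linear differential operators [Pol.22].

**Lemma 3.4.** Let $X_1,\dots,X_r$ be vector fields analytic near a point $Z_0$. There are a neighborhood $W$ of $Z_0$, a time $\tau>0$ and an integer $N$ with the following property. Let $Z$ be a continuously differentiable curve in $W$, defined on a compact interval of length at most $\tau$, such that

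$$\dot Z(t)\in\{X_1(Z(t)),\dots,X_r(Z(t))\}\quad\text{for all }t.$$

Then $Z$ consists of at most $N$ arcs, each of which is an integral curve of a single $X_j$.

*Proof.* We use induction on $r$, the case $r=1$ being trivial. Let $\psi=(X_j-X_1)_{j=1}^r$, and let $\mathcal D$ denote differentiation along $X_1$, applied to each scalar component. The ring of analytic germs at $Z_0$ is Noetherian. Hence, for some $K\ge1$ and some analytic matrix functions $P_i$,

$$\mathcal D^K\psi=\sum_{i<K}P_i\,\mathcal D^i\psi$$

on a compact neighborhood $W$ of $Z_0$.

Put $\xi_i(t)=(\mathcal D^i\psi)(Z(t))$ for $0\le i<K$. At each time, $\dot Z-X_1(Z)$ is one of the $r$ blocks of $\xi_0$; we select the first such block. It follows that

$$\dot\xi_i=(\mathcal D^{i+1}\psi)(Z)+C_i(t)\xi_0,$$

with bounded measurable matrices $C_i$. Thus $\xi=(\xi_0,\dots,\xi_{K-1})$ solves a linear system $\dot\xi=Q(t)\xi$. The matrix $Q$ is bounded independently of the curve, and its blocks satisfy $Q_{i,i+1}=I$ and $Q_{ij}=0$ for $j>i+1$.

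Let $\Phi$ be the fundamental matrix that equals $I$ at the initial time $t_0$. Then $\Phi=I+O(\tau)$. For small $\tau$ we can factor $\Phi=\mathbf L\mathbf U$, with $\mathbf L$ block lower triangular and $\mathbf U$ block upper triangular with identity diagonal blocks. The factors are smooth functions of $\Phi$ near $I$. They are therefore Lipschitz in $t$ and equal to $I+O(\tau)$. Almost everywhere,

$$\dot{\mathbf U}\mathbf U^{-1}=\mathbf L^{-1}Q\mathbf L-\mathbf L^{-1}\dot{\mathbf L}.$$

The left side is strictly block upper triangular. The right side vanishes above the first block superdiagonal, and its $(i,i+1)$ block is $\mathbf L_{ii}^{-1}\mathbf L_{i+1,i+1}$. Consequently $\eta\triangleq\mathbf L^{-1}\xi=\mathbf U\xi(t_0)$ satisfies

$$\dot\eta_{K-1}=0,\qquad\dot\eta_i=\mathbf L_{ii}^{-1}\mathbf L_{i+1,i+1}\,\eta_{i+1}\quad(i<K-1),\qquad\xi_0=\mathbf L_{00}\eta_0.\tag{3.3}$$

The right sides are continuous, so the $\eta_i$ are continuously differentiable.

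Let $\delta=1/(8r^2)$. Take $\tau$ so small that the coefficient matrices in (3.3) are within $15^{-K}\delta$ of $I$. Starting from the constant $\eta_{K-1}$, apply the two parts of Lemma 3.3 alternately. We find that $\xi_0$ is $(N_0,\delta)$-directed, with $N_0$ independent of the curve.

On a piece where $\xi_0\equiv0$, the curve follows $X_1$. In the interior of any other piece, let $(\mathbf n_1,\dots,\mathbf n_r)$ be one value of $\xi_0/|\xi_0|$. All other values there are within $2\delta$ of it. We have $\mathbf n_1=0$, and $|\mathbf n_j|\ge1/r$ for some $j$. The graph that joins $j$ to $j'$ when $|\mathbf n_j-\mathbf n_{j'}|\le1/r^2$ is therefore disconnected. For $j,j'$ in different components,

$$|X_j(Z(t))-X_{j'}(Z(t))|\ge(r^{-2}-4\delta)\,|\xi_0(t)|>0 .$$

For each component, consider the times at which $\dot Z$ equals a field of that component. These sets are relatively closed and disjoint, and they cover the open piece. By connectedness, only one is nonempty. By continuity, a proper subfamily of the fields then suffices on the closed piece.

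There are finitely many proper subfamilies. After shrinking $W$ and $\tau$, the induction hypothesis applies to all of them, which completes the proof. □

**The family of extremals.** We call a set or function *definable* if it is globally subanalytic. We use the following published facts.

*(F1)* [DrM.96] The restriction to a compact box of a function analytic near that box is definable. A set described by a first order formula over the reals in terms of definable functions is definable. Definable sets are subanalytic.

*(F2)* [DrM.96] A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function of one variable is continuous off a finite set. If it is positive on $(0,t_0)$, then it exceeds some power $t^N$ for all small $t>0$.

*(F3)* [BDL.07, Theorem 3.1] Let $V$ be subanalytic, with closed domain, and continuous on that domain. Suppose that $0$ is a limiting subgradient of $V$ at $\hat\zeta$. Then there are $\theta\in(0,1)$ and $C$ such that $|V(\zeta)-V(\hat\zeta)|^\theta\le C|\zeta^*|$ for all $\zeta$ near $\hat\zeta$ and all limiting subgradients $\zeta^*$ at $\zeta$. In particular, one may take $\zeta^*=\nabla V(\zeta)$ wherever $V$ is differentiable.

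Fix a stationary control $\hat u$, and put $\hat z=z_{\hat u}$ and $\hat\zeta=p_{\hat u}(0)$. By (3.2), $\hat u(t)=\pi(t,\hat z(t))$.

On each time piece we use the analytic extensions of the data. By Assumption 3.1(b,d) and compactness, $H(t,z,\cdot)$ is uniformly strongly convex on $U$ for $(t,z)$ in a neighborhood of the graph of $\hat z$ over that piece. Thus $\pi$ is defined and Lipschitz there. For $\zeta$ in a small closed box $\Xi$ centered at $\hat\zeta$, the problem

$$\dot z=G(t,z,\pi(t,z)),\qquad z(0)=(y_0,\zeta),\tag{3.4}$$

therefore has a unique solution $z^\zeta=(y^\zeta,p^\zeta)$ on $[0,T]$. These solutions stay in compact subsets of the neighborhoods just described. Define

$$u^\zeta(t)\triangleq\pi(t,z^\zeta(t)),\qquad V(\zeta)\triangleq f(u^\zeta),\qquad R(\zeta)\triangleq p^\zeta(T)-\nabla\varphi(y^\zeta(T)).$$

By Gronwall's inequality, $z^\zeta$ and $u^\zeta$ are Lipschitz in $\zeta$, uniformly in $t$. Hence $V$ and $R$ are Lipschitz. Also $u^{\hat\zeta}=\hat u$ and $R(\hat\zeta)=0$.

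**Lemma 3.5.** The function $V$ is definable on $\Xi$. The functions $\hat u$ and $g(\hat u)$ have definable representatives on $[0,T]$.

*Proof.* We work on one time piece. First we show that $\pi$ is locally a selection from finitely many analytic maps. Fix $(t_*,z_*)$ and let $v_*=\pi(t_*,z_*)$. Consider those faces of $U$ that contain $v_*$ and along which the derivatives of $H(t_*,z_*,\cdot)$ vanish at $v_*$. Since $H_{vv}$ is positive definite, the analytic implicit function theorem applies in the affine hull of each such face. It gives an analytic function of $(t,z)$ that is the only zero of these derivatives near $v_*$.

Now $\pi(t,z)$ lies in the relative interior of some face, and the derivatives of $H$ along that face vanish there. Since $\pi$ is continuous and there are finitely many faces, only the faces considered above can occur for $(t,z)$ near $(t_*,z_*)$. This proves the claim.

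Adjoin time and accumulated running cost to $z$. Then (3.4) becomes an autonomous equation $\dot Z=X(Z)$, with

$$X=\big(1,\ G(t,z,\pi(t,z)),\ \ell(t,y,\pi(t,z))\big).$$

The field $X$ is locally Lipschitz, and is locally a selection from finitely many analytic fields. It is definable on small compact boxes by (F1), because $\pi$ is locally bounded and is characterized by the equation $e(t,z,v)=0$.

The trajectories with $\zeta\in\Xi$ lie in a compact set. Cover this set by the interiors of finitely many small compact boxes, in each of which Lemma 3.4 applies. The speed is bounded, so for small $\tau$ every arc of duration at most $\tau$ lies in one of the boxes. We may also assume that, for each box $W$, the flows of its analytic fields are analytic near $[0,\tau]\times W$.

By Lemma 3.4 there is an $N$, independent of $\zeta$, such that every initial segment of every trajectory is a concatenation of $N$ arcs, some possibly trivial. Each arc has duration at most $\tau$, lies in one box, and follows an analytic field of that box which agrees with $X$ along the arc. Conversely, any such concatenation solves $\dot Z=X(Z)$, and is therefore the unique trajectory from its starting point.

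There are finitely many choices of the $N$ boxes and fields. For each choice, the existence of suitable durations and junction points is a first order statement about definable functions. By (F1), the trajectory is a definable function of time and of its starting point. Treating the time pieces in succession shows that $Z$ is a definable function of $(t,\zeta)$. The assertions follow by composition. □

**Theorem 3.6.** Under Assumption 3.1, **OCP** has the Łojasiewicz property (2.10) at every stationary control $\hat u$.

*Proof.* Put $g^\zeta(t)=H_v(t,z^\zeta(t),u^\zeta(t))$. Since $u^\zeta(t)$ minimizes $H(t,z^\zeta(t),\cdot)$ over $U$,

$$\langle g^\zeta,u-u^\zeta\rangle\ge0\qquad\text{for all }u\in\mathcal F.\tag{3.5}$$

We first derive an inequality for $V$. The state of $u^\zeta$ is $y^\zeta$. Its costate and $p^\zeta$ solve the same affine equation, with terminal values that differ by $R(\zeta)$. Hence $\|g(u^\zeta)-g^\zeta\|\le C|R(\zeta)|$. Together with (2.2a) and (3.5), this gives

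$$V(\zeta')-V(\zeta)\ge-C|R(\zeta)|\,|\zeta'-\zeta|-C|\zeta'-\zeta|^2,\qquad\zeta,\zeta'\in\Xi .$$

Thus $0$ is a subgradient of $V$ at $\hat\zeta$, and $|\nabla V|\le C|R|$ at all interior points of differentiability. Such points are dense, because $V$ is Lipschitz. By Lemma 3.5, (F3), and continuity of $V$ and $R$, there is a $\theta<1$ such that

$$|V(\zeta)-V(\hat\zeta)|^\theta\le C|R(\zeta)|\qquad\text{for all }\zeta\text{ near }\hat\zeta.\tag{3.6}$$

Increasing $\theta$ if necessary, we may assume that $\theta\ge\frac12$.

Now let $u\in\mathcal F$ be close to $\hat u$ in $L^2$. By Proposition 3.2, $z_u$ is uniformly close to $\hat z$, so $\zeta\triangleq p_u(0)$ is close to $\hat\zeta$. By (3.2) and the Lipschitz continuity of $\pi$,

$$|u(t)-u^\zeta(t)|\le C\big(|e(t,z_u(t),u(t))|+|z_u(t)-z^\zeta(t)|\big).$$

The curves $z_u$ and $z^\zeta$ start at the same point, and $u^\zeta$ is uniformly bounded. Hence (3.1a), Gronwall's inequality and (3.1b) give

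$$\|z_u-z^\zeta\|_\infty+\|u-u^\zeta\|+\|g(u)-g^\zeta\|\le Cw(u).\tag{3.7}$$

Since $z_u$ satisfies the terminal condition, it follows that

$$|R(\zeta)|\le Cw(u).\tag{3.8}$$

It remains to compare $f(u)$ with $V(\zeta)$. Using (3.5) for the lower bound and (2.4) for the upper bound, we obtain from (3.7)

$$-Cw(u)^2\le\langle g(u),u-u^\zeta\rangle\le\chi(u)^2+Cw(u)^2 .$$

By (2.2a), this implies $|f(u)-V(\zeta)|\le C\chi(u)^2$. Combining this with (3.6) and (3.8), we find

$$|f(u)-f(\hat u)|\le C\chi(u)^2+Cw(u)^{1/\theta}\le C\chi(u)^{1/\theta},$$

because $w\le\chi\le1$ near $\hat u$ and $1/\theta\le2$. □

We can now state the convergence theorem, which makes no assumption about the limit.

**Theorem 3.7.** Suppose that Assumption 3.1 holds, and let $\{u_k\}$ be an infinite run of Algorithm Model PD on **OCP** that is bounded in $L^2$. Then there are a stationary control $\hat u$ and a $\gamma>0$ with the following properties.

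*(a)* $u_k\to\hat u$ in $L^2$ and almost everywhere, the states and costates converge uniformly, and

$$\|u_k-\hat u\|\le\sum_{j\ge k}\|u_{j+1}-u_j\|=O(k^{-\gamma}).$$

*(b)* For each control component, the degenerate times form, up to a null set, a finite union of intervals. Almost every other time is identified at all sufficiently late iterations, and $\mu(M_k)=O(k^{-\gamma})$.

Every run is bounded if $U$ is bounded or if $f$ has bounded level sets.

*Proof.* By Theorem 2.3, $w_k\to0$. By Proposition 3.2 the run has an accumulation point $\hat u$, which is stationary. Theorem 3.6 allows us to apply Theorem 2.5. This gives (a), a power rate for $\rho_k$, and almost everywhere identification of the nondegenerate indices.

By Lemma 3.5, the margin of each component is a definable function of $t$. By (F2), its zero set has the stated form. Apart from finitely many points, its positive set consists of finitely many open intervals on which it is continuous. On each of these, again by (F2), the margin is at least a positive multiple of the $N$-th power of the distance to the endpoints, for some $N$. Hence $\mu\{0<\hat\delta<\delta\}\le C\delta^{1/N}$. Taking $\delta=\rho_k^{1/2}$ in (2.11), we obtain for large $k$

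$$\mu(M_k)\le C\rho_k^{1/(2N)}+C\rho_k .$$

Decreasing $\gamma$ if necessary proves (b). □

**Discretized problems.** Given a finite partition of $[0,T]$ into intervals, restrict the controls to be constant on each interval, and keep the $L^2$ inner product. This gives a finite dimensional instance of **P**. Its objective $\tilde f$ may differ from $f$, for example through numerical integration. Let $\tilde g$ and $\tilde\chi$ be its gradient and stationarity measure. We say that the discretization has *accuracy* $\eta\in(0,1]$ on $S$ if

$$|\tilde f(u)-f(u)|\le\eta^2,\qquad\|\tilde g(u)-g(u)\|\le\eta$$

for all discrete controls $u\in S$.

**Corollary 3.8.** Suppose that Assumption 3.1 holds, and let $S\subset\mathcal F$ be closed and bounded. Consider a family of discretizations that satisfy Assumption 2.1 with constants independent of the partition. There are $\omega\in(0,1)$ and $C$ such that, for every member with accuracy $\eta$ on $S$ and every run that stays in $S$,

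$$\#\{k\mid\tilde\chi_k\ge\tau\}\le C\tau^{-\omega}\qquad\text{for all }\tau\ge\eta .$$

Neither $\omega$ nor $C$ depends on the partition, the starting point or the choice of directions.

*Proof.* By Proposition 3.2, the stationary controls in $S$ form a compact set. Cover it by finitely many open balls on which (2.10) holds. On the rest of $S$, Proposition 3.2 shows that $\chi$ is bounded away from zero. Hence there are a nonempty finite set $\Sigma\subset\mathbb R$ and a $\theta\in[\frac12,1)$ such that

$$\operatorname{dist}(f(u),\Sigma)\le C\chi(u)^{1/\theta},\qquad u\in S.\tag{3.9}$$

At each index, either $|g|\le2|g-\tilde g|$, or $g$ and $\tilde g$ have the same sign and $|g|\le2|\tilde g|$. By (2.3b), $\chi^2\le4\tilde\chi^2+4\eta^2$.

For an iteration with $\tilde\chi_k\ge\eta$, let $J_k=[\tilde f(u_k)-a\tilde\chi_k^2,\ \tilde f(u_k)]$. Here $a$ is the constant in (2.8), which is common to the family. Since $\tilde\chi$ is uniformly bounded on $S$, (3.9) gives

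$$\operatorname{dist}(t,\Sigma)\le C\tilde\chi_k^{1/\theta}+\eta^2+a\tilde\chi_k^2\le C\tilde\chi_k^{1/\theta},\qquad t\in J_k .$$

By (2.8), the intervals $J_k$ do not overlap, and they lie in a fixed bounded interval $J$. Choose $\vartheta\in(\theta,1)$ and put $\omega=2-\vartheta/\theta\in(0,1)$. Then

$$\sum_{k:\ \tilde\chi_k\ge\eta}\tilde\chi_k^{\,\omega}\le C\int_J\operatorname{dist}(t,\Sigma)^{-\vartheta}\,dt<\infty ,$$

and the assertion follows. □

Theorem 2.3 alone would give the exponent $2$ in place of $\omega<1$. As an instance, suppose that $U$ is bounded, the partitions refine the time pieces, and $\tilde f=f$. Then $\tilde g$ consists of the interval averages of $g$, and the corollary applies with $\eta$ proportional to the mesh width.

**Example 3.9.** The continuous problem behind the computations in [ScP.95] is to minimize $C_0y_1(2.5)^2+\int_0^{2.5}(y_1^2+u^2)\,dt$, with $C_0\ge0$ and a fixed initial state, subject to

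$$\dot y_1=y_2,\qquad\dot y_2=-y_1+(1.4-0.14y_2^2)y_2+4u,\qquad u(t)\ge-4|t-1.5| .$$

The translation $v=u+4|t-1.5|$ leaves the algorithm unchanged and gives $U=[0,\infty)$. Parts (a), (b) and (d) of Assumption 3.1 hold, with two time pieces. Part (c) follows from $\frac{d}{dt}|y|^2\le7|y|^2+4u^2$. Since $f(u)\ge\|u\|^2$, all runs are bounded. Thus every member of the family converges on this problem from every feasible starting control. □

**Example 3.10.** The exponent $\frac12$ can fail even for convex linear-quadratic problems. Let $U=[0,\infty)$ and

$$f(u)=\tfrac12\int_0^1(u-t)^2dt-\tfrac12\Big(\int_0^1(u-t)\,dt\Big)^2 .$$

This satisfies Assumption 3.1, with $\dot y=u-t$, $y(0)=0$ and $\varphi=-y^2/2$. The control $\hat u(t)=t$ is a minimizer, with value zero.

For $u=(t-\zeta)_+$ with small $\zeta>0$, we find

$$f(u)=\zeta^3/6-\zeta^4/8,\qquad g(u)=(\zeta-t)_+-\zeta^2/2 .$$

The gradient is positive only where $u=0$, so $\chi(u)\le\zeta^2/2$. Hence (2.10) at $\hat u$ requires $\theta\ge\frac23$. By contrast, each piecewise constant restriction is a convex quadratic program, and has exponent $\frac12$ by (2.4) and the error bound of [LuT.92]. □

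**Example 3.11.** The Legendre condition cannot simply be omitted. Let $T=1$, $U=[0,1]\times[-1,1]$, $h=0$, $\varphi=0$ and $\ell=-(v^1)^2/2$. Parts (a)–(c) of Assumption 3.1 hold, as does Assumption 2.1. Here $g(u)=(-u^1,0)$ and $w\le\frac12$.

Choose $c_1>0$ with $1+c_1^2\le\sigma_2^2$ and $\Lambda c_1\le\frac12$. The directions

$$d_k=\big(u_k^1,\ \pm c_1\|g_k\|_{I_k}\big)$$

satisfy (2.6) for either sign. They give $u_{k+1}^1=\min\{1,(1+\lambda_k)u_k^1\}$, where $\bar\lambda\le\lambda_k\le\Lambda$ and $\bar\lambda$ does not depend on the starting point.

Divide $[0,1)$ into intervals $J_j$ of length $1/(j(j+1))$, $j\ge1$. Put $c_0=1/(4(1+\Lambda))$. Start with second component zero, and with $u_0^1=\eta_j\in(0,c_0)$ on $J_j$. Let $k_j$ be the first iteration at which $u_k^1\ge c_0$ on $J_j$. At that iteration $u_k^1\le\frac14$ on $J_j$, so these indices belong to $I_k$, and $\|g_k\|_{I_k}\ge c_0/(j+1)$.

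If $\eta_j$ decreases fast enough, the $k_j$ are distinct. Then $\sum_k\lambda_k\|g_k\|_{I_k}=\infty$. Reversing the sign whenever the second component passes $\pm\frac12$ makes that component oscillate forever. The run does not converge, even weakly. □

## 4. CONCLUSION

The convergence and identification theorem of Schwartz and Polak extends to $L^2$, with a Łojasiewicz inequality replacing second order sufficiency and strict complementarity. For control problems satisfying Assumption 3.1, this inequality holds at every stationary point. Convergence of all bounded runs can thus be verified from the problem data, without information about the limit.

Some limitations remain. The exponent is obtained from subanalytic geometry and is not explicit. Degenerate bounds need not be identified. In function space the identification time varies from point to point, so we do not claim that the superlinear rates of the underlying unconstrained methods are inherited. Finally, our reduction uses the finite dimension of the costate, and it does not cover control of partial differential equations.

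## REFERENCES

[ABS.13] H. Attouch, J. Bolte and B.F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems*, Math. Program. 137 (2013), pp. 91-129.

[Agr.98] A. Agrachev, *Compactness for sub-Riemannian length-minimizers and subanalyticity*, Rend. Sem. Mat. Univ. Politec. Torino 56 (1998), pp. 1-12.

[AMA.05] P.-A. Absil, R. Mahony and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim. 16 (2005), pp. 531-547.

[BDL.07] J. Bolte, A. Daniilidis and A. Lewis, *The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems*, SIAM J. Optim. 17 (2007), pp. 1205-1223.

[Ber.82] D.P. Bertsekas, *Projected Newton methods for optimization problems with simple constraints*, SIAM J. Control Optim. 20 (1982), pp. 221-246.

[BuM.94] J.V. Burke and J.J. Moré, *Exposing constraints*, SIAM J. Optim. 4 (1994), pp. 573-595.

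[CSV.20] M. Colombo, L. Spolaor and B. Velichkov, *On the asymptotic behavior of the solutions to parabolic variational inequalities*, J. Reine Angew. Math. 768 (2020), pp. 149-182.

[DrM.96] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. 84 (1996), pp. 497-540.

[Dun.96] J.C. Dunn, *On $L^2$ sufficient conditions and the gradient projection method for optimal control problems*, SIAM J. Control Optim. 34 (1996), pp. 1270-1290.

[FGWZ.21] M.W. Ferry, P.E. Gill, E. Wong and M. Zhang, *Projected-search methods for bound-constrained optimization*, arXiv:2110.08359, 2021.

[GaB.84] E.M. Gafni and D.P. Bertsekas, *Two-metric projection methods for constrained optimization*, SIAM J. Control Optim. 22 (1984), pp. 936-964.

[Gol.64] A.A. Goldstein, *Convex programming in Hilbert space*, Bull. Amer. Math. Soc. 70 (1964), pp. 709-710.

[HaZ.06] W.W. Hager and H. Zhang, *A new active set algorithm for box constrained optimization*, SIAM J. Optim. 17 (2006), pp. 526-557.

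[HIK.02] M. Hintermüller, K. Ito and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim. 13 (2002), pp. 865-888.

[HiU.04] M. Hintermüller and M. Ulbrich, *A mesh-independence result for semismooth Newton methods*, Math. Program. 101 (2004), pp. 151-184.

[KeS.95] C.T. Kelley and E.W. Sachs, *Solution of optimal control problems by a pointwise projected Newton method*, SIAM J. Control Optim. 33 (1995), pp. 1731-1757.

[LeP.66] E.S. Levitin and B.T. Polyak, *Constrained minimization methods*, USSR Comput. Math. Math. Phys. 6 (1966), pp. 1-50.

[LuT.92] Z.-Q. Luo and P. Tseng, *Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem*, SIAM J. Optim. 2 (1992), pp. 43-54.

[Pan.87] J.-S. Pang, *A posteriori error bounds for the linearly-constrained variational inequality problem*, Math. Oper. Res. 12 (1987), pp. 474-484.

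[Pol.22] G. Pólya, *On the mean-value theorem corresponding to a given linear homogeneous differential equation*, Trans. Amer. Math. Soc. 24 (1922), pp. 312-324.

[Sca.23] A. Scagliotti, *A gradient flow equation for optimal control problems with end-point cost*, J. Dyn. Control Syst. 29 (2023), pp. 521-568.

[ScP.95] A. Schwartz and E. Polak, *A family of projected descent methods for optimization problems with simple bounds*, Memorandum UCB/ERL M95/44, University of California, Berkeley, 1995.

[Sim.83] L. Simon, *Asymptotics for a class of non-linear evolution equations, with applications to geometric problems*, Ann. of Math. 118 (1983), pp. 525-571.

[Sus.82] H.J. Sussmann, *Bounds on the number of switchings for trajectories of piecewise analytic vector fields*, J. Differential Equations 43 (1982), pp. 399-418.

[TiD.94] T. Tian and J.C. Dunn, *On the gradient projection method for optimal control problems with nonnegative $L^2$ inputs*, SIAM J. Control Optim. 32 (1994), pp. 517-537.

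[WuX.24] H. Wu and Y. Xie, *A study on two-metric projection methods*, arXiv:2409.05321, 2024.
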